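# Nearly Tight Covering Bounds for Superpositions of Orthogonal or Random Subspace Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalili and Mahdavi showed that reconstructing one $r$-dimensional feature to error $\varepsilon$ with $k<r$ active atoms takes $\Omega(\varepsilon^{1-r/k})$ atoms, and they carried this bound over to superposition. We ask how far the superposition bound can be raised. An input is a sum of any $s$ out of $F$ features of dimension $r$, with amplitudes varying in a fixed positive interval. We fix $r$, $s$ and a budget $k<sr$, and take $\varepsilon$ below a constant that does not depend on $F$.

For orthogonal features, and with high probability for random features in dimension $d\ge C\log(2F)$, every dictionary needs $\Omega(\Phi)$ atoms, where

$$\Phi=\min_{\sum_u a_u=s,\ \sum_u b_u\le k}\ \max_u\ F^{1+(a_u-1)/b_u}\,\varepsilon^{1-a_ur/b_u}$$

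and the $a_u,b_u$ are positive integers. With optimally chosen codes, $O(\Phi+F^2)$ atoms always suffice, and $O(\Phi)$ suffice unless $\varepsilon F^2<\Phi<F^2$.

At high accuracy the optimal size is $\Theta\big(F^{1+(s-\gcd(s,k))/k}\varepsilon^{1-sr/k}\big)$. It is superlinear in $F$, and requires atoms that mix features, unless $s$ divides $k$. This formula holds for every incoherent family of features once $\varepsilon$ is polynomially small in $F$. An example shows that incoherence alone does not imply the lower bound $\Phi$ at fixed accuracy.

## 1 Introduction

Sparse autoencoders (SAEs) describe an activation of a language model by a few atoms from a large dictionary. Some features of these models occupy subspaces of dimension greater than one [2], and trained SAEs spread such features over many atoms [5]. Dalili and Mahdavi [1] explain this *feature splitting* through a covering number. If a feature fills a spherical cap in an $r$-dimensional subspace and only $k<r$ atoms may be active, then error $\varepsilon$ requires $\Omega(\varepsilon^{1-r/k})$ atoms.

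Their Proposition 1 extends the bound to sums of $s$ incoherent features by treating all but one of them as noise. The resulting bound does not grow with the number $F$ of features. It stops growing once $\varepsilon$ falls below the interference level, and it does not apply when $r\le k<sr$. Yet in their synthetic experiment, which has four active features, the 16-dimensional features fragment at a budget of 32.

When all combinations of features occur, two more effects appear. Atoms might be *shared* between features, so that $F$ features cost much less than $F$ times one feature. Active features also *compete* for the budget. With two features and three active atoms, one feature receives a single atom, unless some atom is *composed* from both. Capacity-allocation models of SAEs assume that each latent belongs to one feature [3], whereas trained SAEs contain composed latents [4]. We therefore ask how large a dictionary must be when its atoms are unrestricted.

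For orthogonal or random features, the example $s=2$, $k=3$ has the answer

$$\min\big\{F^{4/3}\varepsilon^{1-2r/3},\ F\varepsilon^{1-r}\big\},$$

up to constants and outside the window stated in the abstract. The first term is attained with composed atoms and the second with feature-specific atoms.

**Contributions.** Throughout, $r$, $s$ and $k<sr$ are fixed, and $\varepsilon$ is below a constant.

- For orthogonal or random features, we prove the lower bound $\Omega(\Phi)$ for every $F$. It allows any encoder and arbitrarily ill-conditioned atoms, and it applies even if only half of the inputs are reconstructed.
- For arbitrary feature subspaces, we construct dictionaries of size $O(\Phi+F^2)$. Their size is $O(\Phi)$ outside one window of parameters and $O(\Phi/\varepsilon)$ inside it.
- Under the coherence condition of [1], with a fixed margin, we determine the covering number up to constants when $\varepsilon$ is polynomially small in $F$. We show that some such restriction is necessary.
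- When $k>s$ and $s\nmid k$, we show that at high accuracy feature-specific dictionaries are polynomially larger than optimal ones.

**Roadmap.** Section 2 defines the model. Section 3 gives the lower bounds, and Section 4 gives the construction and its consequences. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Problem Formulation and Preliminaries

**Notation.** Feature $i\in[F]$ has an $r$-dimensional subspace $\mathcal V_i\subset\mathbb R^d$ with orthonormal basis $V_i\in\mathbb R^{d\times r}$. For $T\subseteq[F]$, let $V_T$ be the concatenation of these bases and let $\mathcal V_T$ be its column space. We assume $F\ge s$ and $1\le k<sr$, and write

$$m=sr,\qquad g=\gcd(s,k),\qquad q=\lfloor k/s\rfloor .$$

For $k\ge sr$ the $rF$ basis vectors already give zero error. The constants $c,C,\varepsilon_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $r,s,k$ and on the parameters $\rho,\kappa,\gamma$ below. They never depend on $F$, $d$ or $\varepsilon$.

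**Superposed inputs.** We use the model of [1] with the largest amplitude scaled to one. Fix $\rho\in(0,1)$. An *input* is a vector

$$h=\sum_{i\in S}V_iz_i,\qquad |S|\le s,\qquad \rho\le\|z_i\|\le1 .$$

For $T\subseteq S$ we write $h_T=\sum_{i\in T}V_iz_i$.

Let $\mathcal D$ be any distribution on inputs for which $S$ is a uniform $s$-subset of $[F]$ and, given $S$, the vector $(z_i)_{i\in S}\in\mathbb R^m$ has density at most $\kappa$. For example, each direction may be uniform on a cap and each amplitude uniform on $[\rho,1]$. This asks for more than Proposition 1 of [1], which does not require different features to occur together.

**Assumption 1 (Coherence).** For $i\ne j$ we have $\|V_i^\top V_j\|_2\le\mu$, where $(2s-1)\mu\le1-\gamma$ and $\gamma>0$.

This is the condition of [1] with its margin named. It implies

$$\gamma\|z\|^2\le\|V_Tz\|^2\le2\|z\|^2\qquad\text{whenever }|T|\le2s. \tag{1}$$

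**Covering numbers.** A dictionary is a finite set of unit vectors, called atoms.

**Definition 1 (Superposition covering number).** A dictionary *covers* $h$ if $h$ is within $\varepsilon$ of the span of at most $k$ atoms. Let $L(\varepsilon)$ be the least size of a dictionary that covers every input. Let $L_{\mathcal D}(\varepsilon)$ be the least size of one that covers $h\sim\mathcal D$ with probability at least $1/2$.

Clearly $L_{\mathcal D}\le L$. By Markov's inequality, an SAE without decoder bias, with at most $k$ active latents and mean squared error at most $\varepsilon^2/2$, has width at least $L_{\mathcal D}(\varepsilon)$.

**Definition 2 (Allocation cost).** An *allocation* is a list of pairs $(a_u,b_u)$ of positive integers with $\sum a_u=s$ and $\sum b_u\le k$. Put

$$\phi(a,b)=F^{1+(a-1)/b}\varepsilon^{1-ar/b},\qquad \Phi=\min_{\text{allocations}}\ \max_u\ \phi(a_u,b_u).$$

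A pair $(a,b)$ stands for $a$ active features that are served jointly by $b$ atoms. Every allocation has a pair with $b<ar$, so $\Phi\ge F$.

## 3 On the Cost of Covering a Superposition

We first give a lower bound that holds for all $F$ under an independence condition. We then examine what remains under coherence alone.

### 3.1 A lower bound for any number of features

Let $K^*=(k+m)m^{k+s+1}$. A finite set $X\subset\mathbb R^d$ *hits* $S\subseteq[F]$ if some unit vector of $\mathcal V_S$ is within $1/2$ of the span of at most $K^*$ vectors of $X$.

**Assumption 2 (Sparse independence).** No finite $X\subset\mathbb R^d$ hits more than $4|X|$ pairwise disjoint $s$-subsets of $[F]$.

This condition does not involve $\varepsilon$, and it can hold with exponentially more features than dimensions.

**Proposition 1.** *Assumptions 1 and 2 hold, with $\gamma=1/2$, for mutually orthogonal subspaces. They also hold with probability at least $1-e^{-cd}$ for independent uniformly random subspaces, provided $d\ge C\log(2F)$.*

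**Theorem 1 (Covering lower bound).** *Under Assumptions 1 and 2, for all $F\ge s$ and $\varepsilon\le\varepsilon_0$,*

$$L_{\mathcal D}(\varepsilon)\ \ge\ c\,\Phi .$$

To see where $\phi$ comes from, consider a dictionary of size $N$. We partition the active features and active atoms of an input according to how often they occur together. A typical part with $a$ features and $b$ atoms comes from a list of only $O(F(N/F)^b)$ candidates. The main step shows that each part reconstructs its own features, up to a fixed set of vectors too small to matter. One candidate can then serve only an $O(F^{-a}\varepsilon^{ar-b})$ fraction of the inputs, which forces $N\gtrsim\phi(a,b)$.

### 3.2 What coherence alone implies

At high accuracy, useful spans must lie almost inside the active subspace, and Assumption 2 can be dropped.

**Theorem 2 (Incoherent features).** *Under Assumption 1, if $\varepsilon\le\varepsilon_0F^{-2s^2k^2}$, then*

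$$L_{\mathcal D}(\varepsilon)\ \ge\ c\,F^{1+(s-g)/k}\,\varepsilon^{1-sr/k}.$$

At fixed accuracy, incoherent features can share atoms so extensively that the dictionary has fewer atoms than there are features.

**Proposition 2.** *Let $k=sq$ with $2s\le q<r$. For every prime $p\ge q$ there are $F=p^2$ subspaces of coherence at most $1/q$, hence satisfying Assumption 1, such that $L(\varepsilon)\lesssim\sqrt F\,\varepsilon^{1-r}$ for all $\varepsilon\in(0,1)$.*

Since $\Phi\ge F$, these subspaces violate the conclusion of Theorem 1 when $F\gg\varepsilon^{-2(r-1)}$. A polynomial relation between $F$ and $\varepsilon$ is therefore needed in Theorem 2.

## 4 Dictionaries with Composed Atoms

**Construction.** Write the leading digits of all $m$ input coordinates on a tape, using one unit of length per coordinate, and cut the tape into $k$ slots. Each slot is handled by one atom. The atom's coefficient accounts for one unit of length, and its index accounts for the rest. An atom whose slot meets several features must be stored for every choice of those features. We charge for this by leaving a gap of length $\log F/\log(1/\varepsilon)$ between consecutive features. No gap is needed where a new feature starts at a slot boundary, and an allocation records these places.

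**Theorem 3 (Covering upper bound).** *For arbitrary $r$-dimensional subspaces and all $\varepsilon\in(0,1)$,*

$$L(\varepsilon)\lesssim\Phi+F^2 .$$

*If $\Phi\le\varepsilon F^2$, then $L(\varepsilon)\lesssim\Phi$. If $k\ge s$, then also $L(\varepsilon)\lesssim F\varepsilon^{1-r/q}$, with each input using only atoms that lie in the subspace of one of its active features.*

**The covering number.** Combining the bounds gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon\le\varepsilon_0$. Then $L_{\mathcal D}\asymp L\asymp\Phi$ unless $\varepsilon F^2<\Phi<F^2$, in which case both numbers lie between $c\Phi$ and $C\Phi/\varepsilon$. Moreover:*

1. *If $F^k\le\varepsilon^{-\min(r,\,sr-k)}$, then $L_{\mathcal D}\asymp L\asymp F^{1+(s-g)/k}\varepsilon^{1-sr/k}$. In the range of Theorem 2, this needs only Assumption 1.*
2. *If $s\mid k$, or if $k\ge s$ and $F\ge\varepsilon^{-r/q}$, then $L_{\mathcal D}\asymp L\asymp F\varepsilon^{1-r/q}$.*
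3. *If $k<s$, then $L_{\mathcal D}\asymp L\asymp\Phi$ for every $F$.*

There can be further phases between those of items 1 and 2. For $s=5$ and $k=8$, every allocation has a pair with $b\le\lfloor8a/5\rfloor$. Comparing these pairs gives three phases.

| Range of $F$ | Optimal allocation | $\Phi$ |
|---|---|---|
| $F\le\varepsilon^{-r/4}$ | $(5,8)$ | $F^{3/2}\varepsilon^{1-5r/8}$ |
| $\varepsilon^{-r/4}\le F\le\varepsilon^{-r}$ | $(2,3),(2,3),(1,2)$ | $F^{4/3}\varepsilon^{1-2r/3}$ |
| $F\ge\varepsilon^{-r}$ | five copies of $(1,1)$ | $F\varepsilon^{1-r}$ |

**Necessity of composition.** The last bound in Theorem 3 is the best that feature-specific atoms can achieve.

**Proposition 3.** *Let Assumption 1 hold, with $k\ge s$ and $\varepsilon\le\varepsilon_0$. Suppose that with probability at least $1/2$, the input $h\sim\mathcal D$ is covered by atoms that each lie in $\mathcal V_i$ for some $i\in S$. Then the dictionary has at least $cF\varepsilon^{1-r/q}$ atoms.*

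If $s\nmid k$, then $r/q>sr/k$. For fixed $F$ and $\varepsilon\to0$, feature-specific dictionaries therefore lose a power of $1/\varepsilon$. This happens even when all sets of $s$ features are equally likely and their values are independent.

## 5 Conclusion & Discussion

When all combinations of features occur, the superposition bound of [1] can be raised to $\Phi$ for orthogonal or random features. No arrangement of subspaces allows it to be raised beyond the order $\Phi+F^2$. The optimal dictionary size depends on how the budget divides among the active features, and it can be superlinear in the number of features.

We have not determined the covering number in the window $\varepsilon F^2<\Phi<F^2$ when $k>s$ and $s\nmid k$. Our constants grow quickly with $r$, $s$ and $k$, so the results describe exponents and do not predict practical widths. The features have a common dimension and a common frequency. Finally, the construction assumes optimally chosen codes. We do not claim that a one-layer encoder can compute these codes or that training finds these dictionaries.

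## References

[1] S. A. Dalili and M. Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333, 2026.

[2] J. Engels, E. J. Michaud, I. Liao, W. Gurnee and M. Tegmark. Not all language model features are one-dimensionally linear. ICLR, 2025.

[3] E. J. Michaud, L. Gorton and T. McGrath. Understanding sparse autoencoder scaling in the presence of feature manifolds. arXiv:2509.02565, 2025.

[4] P. Leask et al. Sparse autoencoders do not find canonical units of analysis. ICLR, 2025.

[5] U. Bhalla et al. Do sparse autoencoders capture concept manifolds? arXiv:2604.28119, 2026.

[6] K. Peng, J. Kleinberg and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

[7] A. K. Fletcher, S. Rangan, V. K. Goyal and K. Ramchandran. Denoising by sparse approximation: error bounds based on rate-distortion theory. EURASIP J. Appl. Signal Process., 2006.

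[8] M. Akçakaya and V. Tarokh. A frame construction and a universal distortion bound for sparse representations. IEEE Trans. Signal Process., 2008.

[9] H. Jeong and Y.-H. Kim. Sparse linear representation. arXiv:0905.1990, 2009.

[10] R. Mulayoff and T. Michaeli. On the minimal overcompleteness allowing universal sparse representation. arXiv:1804.04897, 2018.

[11] L. Denaux. Constructing saturating sets in projective spaces using subgeometries. arXiv:2008.13459, 2020.

[12] Z. Dvir, A. Golovnev and O. Weinstein. Static data structure lower bounds imply rigidity. arXiv:1811.02725, 2018.

[13] A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.

[14] R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.

[15] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.

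[16] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. Ann. of Math., 2021.

[17] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc., 2024.

[18] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.

[19] C. Chan et al. Info-clustering: a mathematical theory for data clustering. IEEE Trans. Mol. Biol. Multi-Scale Commun., 2016.

[20] R. A. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity, 2007.

[21] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

# Appendix

- Appendix A reviews related results and the origins of our techniques.
- Appendix B proves the statements of Sections 3 and 4.

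## A Additional Related Work

**Sparse approximation of one space.** Counting bounds for a single Euclidean space go back to [7, 8]. Jeong and Kim [9] match them asymptotically for exponentially large dictionaries by successive refinement, an idea that our construction also uses. Mulayoff and Michaeli [10] obtain the order $\varepsilon^{1-r/k}$, with a matching construction when $k\mid r$. The finite-field analogue is the theory of saturating sets, where constructions from subfields play a role similar to our digits; see [11] and its references. These works correspond to $F=s=1$, where neither sharing nor competition between features arises.

**Dictionaries for many features.** Michaud et al. [3] derive SAE scaling laws from the assumption that latents are feature-specific. For covering under a hard budget, Corollary 1 and Proposition 3 give regimes in which this restriction is harmless and regimes in which it is costly. Peng et al. [6] study exact sparse representations of generic one-dimensional features. With our budget $k<sr$, no finite dictionary is exact.

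**Proof techniques.** Writing prescribed vectors as sparse combinations of stored ones is a static linear data structure problem [12]. The proof of Theorem 1 builds on cell sampling [13, 14] and on the related argument for locally decodable codes [15]. Lemma 3 adapts the fragment-counting method of [16, 17], and Lemma 2 uses barycentric spanners [18]. The partition that we maximize is a pointwise version of the one in information clustering [19]. We combine these tools by sampling whole sets of co-occurring atoms and features, which lets the argument distinguish between allocations. The vectors in Proposition 2 come from DeVore's construction [20].

## B Proofs of Theoretical Results

### B.1 Geometric preliminaries

**Lemma 1 (Tubes).** *Let Assumption 1 hold, condition on $S$, and let $0<\delta\le1$.*

*(a) If $\emptyset\ne T\subseteq S$ and $W\subset\mathbb R^d$ is an affine subspace of dimension at most $j$, then $\Pr(\operatorname{dist}(h_T,W)\le\delta)\le C\delta^{r|T|-j}$.*

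*(b) Let $\varepsilon\le1/2$. If a linear subspace $W$ of dimension at most $k$ contains a unit vector at distance more than $\delta$ from $\mathcal V_S$, then $\Pr(\operatorname{dist}(h,W)\le\varepsilon)\le C\varepsilon^{m-k+1}/\delta$.*

*Proof.* (a) The claim is trivial for $j\ge r|T|$. Otherwise apply the pseudoinverse of $V_T$, which has norm at most $\gamma^{-1/2}$. The event places $(z_i)_{i\in T}$ within $\delta/\sqrt\gamma$ of a $j$-dimensional affine subspace of $\mathbb R^{r|T|}$. This vector is bounded and has bounded density, so the claim follows.

(b) There is a unit vector $v\perp\mathcal V_S$ with $\|P_Wv\|>\delta$, where $P_W$ is the orthogonal projector onto $W$. Put $w=P_Wv/\|P_Wv\|$. On the event in question,

$$|\langle P_Wv,h\rangle|=|\langle v,P_Wh-h\rangle|\le\varepsilon,$$

so $|\langle w,h\rangle|\le\varepsilon/\delta$. Hence $h$ is within $2\varepsilon$ of one of $O(1/\delta)$ fixed translates of $W\cap w^\perp$. Apply (a) with $j=k-1$. ∎

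### B.2 Proof of Proposition 1

**Orthogonal features.** If $X$ hits $M$ disjoint sets, then there are $M$ orthonormal vectors whose projections onto $\operatorname{span}X$ have squared norm at least $3/4$. Thus $3M/4\le|X|$.

**Random features.** We use three standard facts.

- A $d\times n$ matrix with $n\le d$ and independent $N(0,1/d)$ entries has all singular values within $\sqrt{n/d}+u$ of $1$, with probability at least $1-2e^{-du^2/2}$ [21].
- $\Pr(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$.
- For $t\ge v\ge2$, any $t$ real polynomials of degree at most $D$ in $v$ variables realize at most $(50Dt/v)^v$ sign vectors [22, Theorem 6.2.1].

Write $\mathcal V_i=\operatorname{col}G_i$, where the $G_i\in\mathbb R^{d\times r}$ have independent $N(0,1/d)$ entries. With probability $1-e^{-cd}$, every concatenation $G_T$ with $|T|\le2s$ has all singular values within $1/(100s)$ of $1$. This event gives $\mu\le3/(100s)$, and hence Assumption 1.

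Suppose that this event holds and Assumption 2 fails. Then some $n\ge1$ vectors, the columns of a matrix $X$, hit $M=4n$ disjoint sets $S_1,\dots,S_M$. For each $u$ there is a point $x_u$, in a fixed $0.01$-net of the unit sphere of $\mathbb R^m$, such that $G_{S_u}x_u$ is within $0.52$ of a $K^*$-sparse combination of the columns of $X$.

Let $G$ have columns $G_{S_u}x_u$. Then $\|G-XY\|_F\le0.52\sqrt M$ for some $Y\in\mathbb R^{n\times M}$ with at most $K^*$ nonzero entries per column. The projector $\Pi$ onto $\ker Y$ has rank at least $3M/4$ and satisfies $\|G\Pi\|_F\le0.52\sqrt M$.

We claim that these projectors have a $0.01$-net, in operator norm, of size $M^{CM}$. There are at most $M^{CM}$ supports for $Y$. On a fixed support, each entry of $(I+Y^\top Y)^{-1}$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $2M$ in at most $K^*M$ variables, with positive denominator. The result of rounding all entries down to multiples of $1/(400M)$ is determined by the signs of $O(M^3)$ such polynomials. So there are at most $M^{CM}$ rounded matrices. Since

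$$\Pi=\lim_{\lambda\to\infty}(I+\lambda^2Y^\top Y)^{-1},$$

each $\Pi$ is entrywise within $1/(200M)$ of a rounded matrix. For each rounded matrix, keep one such projector if there is any. This proves the claim.

As $\|G\|_F\le1.01\sqrt M$, some projector $\Pi'$ in the net has $\|G\Pi'\|_F^2\le0.29M$. Now fix the sets $S_u$, the points $x_u$ and $\Pi'$. The columns of $G$ are independent $N(0,I/d)$ vectors, so $d\|G\Pi'\|_F^2$ is chi-squared with at least $3dM/4$ degrees of freedom. The inequality therefore has probability at most $e^{-cdM}$. There are at most $(2F)^{CM}$ choices, since $M\le F$. Summing over $M$ completes the proof. ∎

### B.3 Proof of Theorem 1

Put $n=k+s$ and $K_j=(k+m)m^{n-j}$ for $0\le j\le n$, so that $K^*=mK_0$. Fix a dictionary of $N$ atoms that covers $h\sim\mathcal D$ with probability at least $1/2$. Let $J$ be a set of at most $k$ atoms whose span is nearest to $h$, with ties broken in a fixed order.

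Regard atoms and feature indices as elements of one ground set, and put $U=J\cup S$. For a nonempty subset $B$ of the ground set, let

$$\pi(B)=\Pr(B\subseteq U).$$

Call $B$ a *piece* if $\pi(B)>0$. Write $T_B$ for its features and $I_B$ for its atoms. Since $|U|\le n$,

$$\sum_B\pi(B)\le2^n. \tag{2}$$

For a collection $\mathcal W$ of pieces, let $X(\mathcal W)$ consist of the atoms in its members, together with the columns of $V_i$ for the features $i$ in its members.

For a piece $B$ with $T_B\ne\emptyset$, let $R^B_K(\mathcal W)$ be the set of $v\in\mathcal V_{T_B}$ with $\|v\|\le s$ that are within $K\varepsilon$ of the span of at most $K$ vectors from $I_B\cup X(\mathcal W)$. This set grows with $K$ and with $\mathcal W$.

**Lemma 2 (Witnesses).** *There is one set of at most $mK$ vectors from $I_B\cup X(\mathcal W)$ whose span is within $mK\varepsilon$ of every point of $R^B_K(\mathcal W)$. Consequently, we may fix a subcollection $\operatorname{wit}^B_K(\mathcal W)\subseteq\mathcal W$ of size at most $mK$ with*

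$$R^B_K(\mathcal W)\subseteq R^B_{mK}\big(\operatorname{wit}^B_K(\mathcal W)\big).$$

*Proof.* The set $R_K^B(\mathcal W)$ is compact and contains a ball around $0$ in $\mathcal V_{T_B}$. Among the bases of $\mathcal V_{T_B}$ contained in it, choose one of largest absolute determinant. By Cramer's rule, every point of the set has coordinates in $[-1,1]$ in this basis. Collect the at most $K$ vectors that approximate each of the at most $m$ basis elements. ∎

**Lemma 3 (Sampling).** *Let $\mathcal Z$ contain each piece $B'$ independently with probability $p(B')$. For each piece $B$ with $T_B\neq\emptyset$, there is a family $\mathfrak Y_B$, determined by $\mathcal Z$, of nonempty collections of pieces disjoint from $\mathcal Z$, with the following properties.*

*(a) $\mathbb E\sum_{\mathcal Y\in\mathfrak Y_B}\prod_{B'\in\mathcal Y}p(B')\le C_0$, where $C_0=n2^{K^*}$.*

*(b) If $|\mathcal Q|\le n$ and $v\in R^B_{k+m}(\mathcal Q)$, then either $v\in R^B_{K_0}(\mathcal Z)$ or some $\mathcal Y\in\mathfrak Y_B$ satisfies $\mathcal Y\subseteq\mathcal Q$.*

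*Proof.* Let $\mathfrak Y_B$ consist of the collections $\mathcal Y$ with

$$1\le|\mathcal Y|\le n,\qquad \mathcal Y\cap\mathcal Z=\emptyset,\qquad \mathcal Y\subseteq\operatorname{wit}^B_{K_{|\mathcal Y|}}(\mathcal Z\cup\mathcal Y).$$

(a) For disjoint collections $\mathcal W$ and $\mathcal Y$, independence gives

$$\Pr(\mathcal Z=\mathcal W)\prod_{B'\in\mathcal Y}p(B')\le\Pr(\mathcal Z=\mathcal W\cup\mathcal Y).$$

The map $(\mathcal W,\mathcal Y)\mapsto(\mathcal W\cup\mathcal Y,\mathcal Y)$ is injective on disjoint pairs. Given the union and the size $j$ of $\mathcal Y$, the witness condition leaves at most $2^{mK_j}$ choices for $\mathcal Y$. Summing over unions and sizes proves (a).

(b) Choose $\mathcal Y\subseteq\mathcal Q$ of least size subject to $v\in R^B_{K_{|\mathcal Y|}}(\mathcal Z\cup\mathcal Y)$. The collection $\mathcal Q$ itself qualifies. If $\mathcal Y$ is empty, we are done. Otherwise let $j=|\mathcal Y|$. Suppose a member of $\mathcal Y$ lies in $\mathcal Z$, or lies outside $\operatorname{wit}^B_{K_j}(\mathcal Z\cup\mathcal Y)$. By Lemma 2 and $K_{j-1}=mK_j$, we could delete it, contradicting minimality. Hence $\mathcal Y\in\mathfrak Y_B$. ∎

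We now prove the theorem. The constants $0<\beta\le\eta$ are chosen in Step 2.

**Step 1: partitioning the active set.** Put $w(B)=\beta F\pi(B)$. For each value of $U$ of positive probability, fix a partition $\mathcal P$ of $U$ that maximizes $\prod_{B\in\mathcal P}w(B)$. Splitting a part into singletons does not increase the product, so

$$w(B)\ge\prod_{e\in B}w(\{e\})\qquad(B\in\mathcal P). \tag{3}$$

Merging parts does not increase it either, so

$$\pi\Big(B\cup\bigcup\mathcal Y\Big)\le\pi(B)\prod_{B'\in\mathcal Y}w(B')\qquad(B\in\mathcal P,\ \mathcal Y\subseteq\mathcal P\setminus\{B\}). \tag{4}$$

**Step 2: three unlikely events.** Independently of the input, sample $\mathcal Z$ with $p(B)=\min\{1,\eta F\pi(B)\}$, and put $X=X(\mathcal Z)$.

*(i) Some atom $e\in J$ has $\pi(\{e\})<1/(16N)$.* By a union bound, this has probability at most $1/16$.

*(ii) $X$ hits $S$.* Take a maximal family of disjoint $s$-sets hit by $X$. By Assumption 2, its union has at most $4s|X|$ elements, and every hit $s$-set meets this union. By (2), $\mathbb E|X|\le(k+m)2^n\eta F$. So the event has probability at most $4s^2\,\mathbb E|X|/F\le C\eta$. Choose $\eta$ to make this at most $1/16$.

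*(iii) Some $B\in\mathcal P$ with $T_B\ne\emptyset$ and some $\mathcal Y\in\mathfrak Y_B$ satisfy $\mathcal Y\subseteq\mathcal P\setminus\{B\}$.* Fix $\mathcal Z$, $B$ and $\mathcal Y\in\mathfrak Y_B$. Each $B'\in\mathcal Y$ was not sampled, so $p(B')<1$ and therefore $w(B')=(\beta/\eta)p(B')$. If the event can occur for this pair $(B,\mathcal Y)$, then (4) holds. The event also implies $B\cup\bigcup\mathcal Y\subseteq U$. Since $\mathcal Y$ is nonempty, its probability over the input is at most

$$\pi(B)\,\frac\beta\eta\prod_{B'\in\mathcal Y}p(B').$$

By Lemma 3(a) and (2), event (iii) has total probability at most $2^nC_0\beta/\eta$. Choose $\beta$ to make this at most $1/16$.

Call an input *good* if it is covered and none of (i)–(iii) occurs. Fix a value of $\mathcal Z$ for which good inputs have probability at least $1/4$.

**Step 3: each part reconstructs its own features.** Let $B$ be a part of a good input, with $a=|T_B|\ge1$ and $b=|I_B|$. We call $(a,b)$ its *type*. Subtracting the other features from $h$ shows that

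$$h_{T_B}\in R^B_{k+m}(\mathcal P\setminus\{B\}).$$

Since (iii) does not occur, Lemma 3(b) gives $h_{T_B}\in R^B_{K_0}(\mathcal Z)$.

By Lemma 2, all of $R^B_{K_0}(\mathcal Z)$ is within $K^*\varepsilon$ of $\operatorname{span}I_B+H$, where $H$ is spanned by at most $K^*$ vectors of $X$. Let $P$ be the projector onto $H^\perp$. Since $X$ does not hit $S\supseteq T_B$, we have $\|Pv\|\ge\|v\|/2$ on $\mathcal V_{T_B}$. The restriction of $P$ to $\mathcal V_{T_B}$ therefore has a left inverse $P^-:\mathbb R^d\to\mathcal V_{T_B}$ of norm at most $2$. Applying $P^-P$ gives

$$\operatorname{dist}(h_{T_B},W_B)\le2K^*\varepsilon,\qquad W_B=P^-P(\operatorname{span}I_B).$$

The subspace $W_B$ has dimension at most $b$ and depends only on $B$ and $\mathcal Z$. Also $\Pr(T_B\subseteq S)\le(s/F)^a$. By Lemma 1(a), a fixed piece of type $(a,b)$ is a part of a good input with probability at most

$$CF^{-a}\varepsilon^{ar-b}. \tag{5}$$

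**Step 4: counting parts.** A feature has weight $w=\beta s$. An atom of a good input has weight at least $\beta F/(16N)$. By (3), a part of type $(a,b)$ of a good input thus satisfies $\pi(B)\ge cF^{-1}(F/N)^b$. By (2), there are at most $CF(N/F)^b$ such pieces. Together with (5), this gives

$$\Pr\big(\text{the input is good and has a part of type }(a,b)\big)\le CN^bF^{1-a-b}\varepsilon^{ar-b}. \tag{6}$$

For each good input, list the types of the parts that contain a feature. There are boundedly many possible lists, so one list $(a_u,b_u)_u$ occurs with probability at least a constant. It satisfies $\sum a_u=s$ and $\sum b_u\le k$.

For $b=0$, the right side of (6) is at most $C\varepsilon$. Hence every $b_u$ is positive once $\varepsilon_0$ is small, and the list is an allocation. For $b\ge1$, the right side of (6) equals $C(N/\phi(a,b))^b$. Therefore $N\ge c\max_u\phi(a_u,b_u)\ge c\Phi$. ∎

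### B.4 Proof of Theorem 2

Put $\theta=1/(2sk)$ and $\delta=\varepsilon^{1-\theta}$. The hypothesis gives $F^{sk}\varepsilon^\theta\le\varepsilon_0^\theta$. Consider a dictionary of $N$ atoms that covers $h\sim\mathcal D$ with probability at least $1/2$. We may assume $N\le F^s\varepsilon^{1-m/k}$, since otherwise the conclusion already holds.

**Step 1: supports.** A set $I$ of atoms *fits* an $s$-set $S$ if every unit vector of $\operatorname{span}I$ is within $\delta$ of $\mathcal V_S$. Call $I$ *local* if it fits some $s$-set. In that case, let $\operatorname{supp}I$ be the intersection of all $s$-sets that it fits. We claim that

$$\operatorname{dist}(v,\mathcal V_{\operatorname{supp}I})\le C\delta\|v\|\qquad(v\in\operatorname{span}I). \tag{7}$$

Let $I$ fit $S$, let $\|v\|=1$, and choose $x$ with $\|v-V_Sx\|\le\delta$. For each $i\in S\setminus\operatorname{supp}I$ there are an $s$-set $S'\not\ni i$ and a vector $x'$ with $\|v-V_{S'}x'\|\le\delta$. Applying (1) to $S\cup S'$ gives $\|x_i\|\le2\delta/\sqrt\gamma$. This proves (7). In particular, nonempty local sets have nonempty supports when $\varepsilon_0$ is small.

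**Step 2: clusters.** Let $\Lambda=8s^2k$. We define families $\mathcal C_1,\dots,\mathcal C_k$ of local sets recursively.

- The family $\mathcal C_1$ consists of the local singletons.
- A feature is *$j$-heavy* if it lies in the supports of more than $\Lambda|\mathcal C_j|/F$ members of $\mathcal C_j$.
- For $j\ge2$, the family $\mathcal C_j$ consists of the local disjoint unions $I_1\cup I_2$ with $I_1\in\mathcal C_{j_1}$, $I_2\in\mathcal C_{j_2}$ and $j_1+j_2=j$, whose two supports share a feature that is not $j_2$-heavy.

By construction, $|\mathcal C_j|\le\sum_{j_1+j_2=j}s\Lambda|\mathcal C_{j_1}||\mathcal C_{j_2}|/F$. Induction gives

$$|\mathcal C_j|\le CF(N/F)^j. \tag{8}$$

At most $sF/\Lambda$ features are $j$-heavy. So the probability that $S$ contains a feature that is heavy for some $j$ is at most $1/8$.

**Step 3: two unlikely events.** The first event is that $h$ is covered by a set that does not fit $S$. By Lemma 1(b), its probability is at most

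$$CN^k\varepsilon^{m-k+\theta}\le CF^{sk}\varepsilon^\theta .$$

The second event is that $\operatorname{dist}(h_T,\operatorname{span}I)\le C_1\delta$ for some nonempty $T\subseteq S$ and some set $I$ of $j<k|T|/s$ atoms. Here $C_1$ is the constant in (9) below. For given $T$ and $j$, Lemma 1(a) bounds the probability by $CN^j\delta^{r|T|-j}\le CF^{sk}\varepsilon^e$, where

$$e=j\Big(1-\frac mk\Big)+(1-\theta)(r|T|-j)\ \ge\ \frac rk\,(k|T|-js)-\theta m\ \ge\ \frac r{2k}\ \ge\ \theta .$$

For small $\varepsilon_0$, each event has probability at most $1/16$. Hence, with probability at least $1/4$, the input is covered, neither event occurs, and $S$ contains no heavy feature. Call such an input good.

**Step 4: all clusters are balanced.** Let $J$ cover a good input. Every subset of $J$ fits $S$. Starting from singletons, repeatedly merge two sets whose supports intersect. This ends with a partition $J=I_1\cup\dots\cup I_t$, where $I_u\in\mathcal C_{|I_u|}$ and the supports $T_u\subseteq S$ are disjoint and nonempty. Put $T_0=S\setminus\bigcup_{u\ge1}T_u$ and $I_0=\emptyset$.

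Choose $y_u\in\operatorname{span}I_u$ with $\|h-\sum y_u\|\le\varepsilon$. By (7), there are $v_u\in\mathcal V_{T_u}$ with $\|y_u-v_u\|\le C\delta\|y_u\|$. By (1),

$$\sum_u\|y_u\|\le C\Big\|\sum_uv_u\Big\|\le C+C\delta\sum_u\|y_u\| .$$

Thus $\sum\|y_u\|\le C$, and so $\|h-\sum v_u\|\le C\delta$. Using (1) again,

$$\operatorname{dist}(h_{T_u},\operatorname{span}I_u)\le C_1\delta\qquad(0\le u\le t). \tag{9}$$

Since the second event does not occur, $T_0$ is empty and $|I_u|\ge k|T_u|/s$ for every $u$. These lower bounds sum to $k$, so all of them are equalities. Hence $|J|=k$ and each $|T_u|$ is a multiple of $s/g$. In particular, $t\le g$.

By (8), there are at most $CF^g(N/F)^k$ such lists $(I_1,\dots,I_t)$. Each list determines $S$ as the union of its supports. By Lemma 1(a), it accounts for probability at most $CF^{-s}\varepsilon^{m-k}$. Therefore

$$\tfrac14\le CN^kF^{g-k-s}\varepsilon^{m-k},$$

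which rearranges to the theorem. ∎

### B.5 Proof of Proposition 2

Work in $\mathbb R^r\otimes\mathbb R^{[q]\times\mathbb F_p}$. For $(u,v)\in\mathbb F_p^2$, set

$$V_{(u,v)}z=z\otimes q^{-1/2}\sum_{j=1}^qe_{(j,\,uj+v)} .$$

Two distinct affine functions agree in at most one point, so the coherence is at most $1/q$. Take the atoms $z'\otimes e_{(j,w)}$, where $z'$ ranges over an $(\varepsilon/s)$-net of the unit sphere of $\mathbb R^r$. There are $O(p\,\varepsilon^{1-r})$ of them. Each active feature is reconstructed to error $\varepsilon/s$ by $q$ atoms, so $k=sq$ atoms cover the input. ∎

### B.6 Proof of Theorem 3

View $\mathbb R^m$ as $s$ consecutive blocks of $r$ coordinates. Let $\mathcal E_T$ be the subspace supported on the blocks in $T\subseteq[s]$.

**Lemma 4 (Splitting the digits).** *Partition $[0,m)$ into possibly empty half-open intervals $\Delta_1,\dots,\Delta_k$ of lengths $w_1,\dots,w_k$. Let $T_j=\{i:\Delta_j\cap[(i-1)r,ir)\ne\emptyset\}$. For every $\varepsilon\in(0,1)$ there are sets $\mathcal A_j\subset\mathcal E_{T_j}$ with*

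$$|\mathcal A_j|\le C\varepsilon^{-(w_j-1)_+}$$

*such that every $z$ with all block norms in $[\rho,1]$ is within $\varepsilon$ of $\operatorname{span}(a_1,\dots,a_k)$ for some $a_j\in\mathcal A_j$.*

*Proof.* **Rounds.** Number the coordinates $0,\dots,m-1$. At time $\tau\in[0,1)$, assign coordinate $l$ to the index $j$ with $l+\tau\in\Delta_j$. Then $e_l\in\mathcal E_{T_j}$. The assignment is constant on each of at most $k$ intervals $[\tau_{u-1},\tau_u)$, which partition $[0,1)$. We call them rounds.

Let $n_{ju}$ be the number of coordinates assigned to $j$ in round $u$. It equals $\lfloor w_j\rfloor$ or $\lceil w_j\rceil$, and its time average is $w_j$. The function $(n-1)_+$ is affine between consecutive integers, so

$$\sum_u(\tau_u-\tau_{u-1})(n_{ju}-1)_+=(w_j-1)_+ . \tag{10}$$

In each round, call the first coordinate assigned to $j$, if there is one, the *pivot* of $j$.

**Base point.** For $A=(a_1,\dots,a_k)\in\prod_j\mathcal E_{T_j}$, define an $m\times m$ matrix $M_u(A)$. Its column $l$ is $a_j$ if $l$ is the pivot of $j$ in round $u$, and is $e_l$ otherwise. Its determinant is a nonzero polynomial in $A$, because taking each $a_j$ to be the unit vector of its pivot gives the identity.

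We can therefore choose $A^0$ such that every $M_u(A^0)$ is invertible and every block of $z^0=\sum_ja_j^0$ is nonzero. On a neighborhood of $A^0$ we have $\|M_u(A)^{-1}\|\le C$. There are only finitely many possibilities for the sets $T_j$ and the sequence of assignments. Making one choice of $A^0$ for each possibility keeps all constants independent of the intervals $\Delta_j$.

**Refinement.** Let $\|z-z^0\|\le\eta$, where $\eta$ is a small constant. Start with $A=A^0$ and coefficients $\alpha=(1,\dots,1)$. We maintain $\|z-A\alpha\|\le\eta\varepsilon^{\tau_{u-1}}$ at the start of round $u$. The round has three steps.

1. Solve $M_u(A)y=z-A\alpha$. Then $\|y\|\le C\eta\varepsilon^{\tau_{u-1}}$.
2. Whenever $l$ is the pivot of $j$, add $y_l$ to $\alpha_j$. The residual is now exactly $\sum y_le_l$, summed over the non-pivot coordinates.
3. For each non-pivot $l$ assigned to $j$, let $\lambda_l$ be the multiple of $\eta\varepsilon^{\tau_u}/m$ nearest to $y_l/\alpha_j$. Add $\lambda_le_l$ to $a_j$.

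Each round changes $A$ and $\alpha$ by $O(\eta)$. For small $\eta$, the matrix $A$ thus stays in the chosen neighborhood and each $\alpha_j$ stays in $[1/2,2]$. The new residual has entries $y_l-\alpha_j\lambda_l$, so its norm is at most $\eta\varepsilon^{\tau_u}$. After the last round, the error is at most $\eta\varepsilon$.

In round $u$, each $\lambda_l$ lies in a fixed set of at most $C\varepsilon^{-(\tau_u-\tau_{u-1})}$ values. By (10), the final vector $a_j$ lies in a fixed set of size at most $C\varepsilon^{-(w_j-1)_+}$.

**All inputs.** Every $z$ with nonzero blocks equals $\Gamma z^0$ for some invertible block-diagonal matrix $\Gamma$. By compactness, finitely many such matrices map the $\eta$-ball around $z^0$ onto a cover of the required set. They preserve each $\mathcal E_{T_j}$. Apply them to the sets constructed above, and replace $\varepsilon$ by $\varepsilon/C$. ∎

We now prove the theorem. Define $x\ge0$ and $\ell$ by $F=\varepsilon^{-x}$ and $\Phi=F\varepsilon^{1-\ell}$. Then

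$$\phi(a,b)\le\Phi\iff ar+(a-1)x\le b\ell . \tag{11}$$

For each pair $(a,b)$ of an optimal allocation, take $b$ consecutive slots of length $\ell$. On them place $a$ half-open intervals of length $r$, separated by gaps of length $x$. These fit by (11). Concatenate the layouts, and delete the gaps and the unused space. The slots now cut $[0,m)$ into at most $k$ intervals, as in Lemma 4. A slot that meets $t_j=|T_j|\ge1$ features contained $t_j-1$ complete gaps, so

$$w_j\le\ell-(t_j-1)x . \tag{12}$$

Apply Lemma 4 with error $\varepsilon/s$. For each $j$, each $a\in\mathcal A_j$ and each map $f:T_j\to[F]$, form the vector $\sum_{i\in T_j}V_{f(i)}a^{(i)}$, where $a^{(i)}$ is block $i$ of $a$. Normalize it and include it in the dictionary, unless it is zero. Since $\|V_S\|\le\sqrt s$, this dictionary covers every input with $s$ active features.

Slot $j$ contributes at most $CF^{t_j}\varepsilon^{-(w_j-1)_+}$ atoms. There are two cases.

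- If $w_j\ge1$, then (12) bounds this by $CF\varepsilon^{1-\ell}=C\Phi$.
- If $w_j<1$, then the slot contains no whole feature. So $t_j\le2$, and the contribution is at most $CF^2$.

If $\Phi\le\varepsilon F^2$, then $\ell\le x$ and no slot meets two features. The second case then contributes at most $CF\le C\Phi$.

For the last assertion, use $s$ copies of $(1,q)$ with slots of length $r/q>1$. Each slot meets one feature and contributes $O(F\varepsilon^{1-r/q})$ atoms.

Inputs with fewer than $s$ active features are handled by deleting the last features from the layout and repeating the construction. This increases no $t_j$ or $w_j$, so the total size grows by a factor of at most $s$. ∎

### B.7 Proof of Corollary 1

The first assertion follows from Theorems 1 and 3. With $F=\varepsilon^{-x}$, write $\phi(a,b)=F\varepsilon^{1-\ell(a,b)}$, where

$$\ell(a,b)=\frac{ar+(a-1)x}{b}=\frac ab(r+x)-\frac xb .$$

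*Item 1.* Here $x\le r/k$. Every allocation has a pair with $a/b\ge s/k$. If equality holds, then $b\ge k/g$, so $\ell(a,b)\ge\ell(s/g,k/g)$. Otherwise $a/b\ge s/k+1/(bk)$, and

$$\ell(a,b)\ge\frac sk(r+x)+\frac{r/k-x}{b}\ge\ell(s/g,k/g).$$

Thus $g$ copies of $(s/g,k/g)$ form an optimal allocation, and $\Phi=F^{1+(s-g)/k}\varepsilon^{1-sr/k}$. The condition $F^k\le\varepsilon^{-(sr-k)}$ gives $\Phi\ge F^2$, so the bounds match. The range of Theorem 2 satisfies the hypothesis of item 1, and there Theorem 2 can replace Theorem 1.

*Item 2.* Theorem 3 gives the upper bound. For the lower bound, suppose that some allocation has $\ell(a,b)<r/q$ for all its pairs. Then each pair satisfies

$$b>aq+(a-1)xq/r .$$

Summing gives $k>sq$, which is impossible if $s\mid k$. If $x\ge r/q$, integrality gives $b\ge a(q+1)$ and hence $k\ge s(q+1)$, which is also impossible. So $\Phi\ge F\varepsilon^{1-r/q}$, and Theorem 1 applies.

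*Item 3.* Every allocation has a pair with $a>b$, and this pair has $\phi(a,b)\ge F^2$. ∎

### B.8 Proof of Proposition 3

Let the dictionary have $N$ atoms, of which $N_i$ lie in $\mathcal V_i$. Distinct feature subspaces intersect only in $0$, so $\sum_iN_i\le N$. By Markov's inequality, with probability at least $3/4$ every $i\in S$ has $N_i\le4sN/F$.

In a reconstruction of the stated kind, some active feature $i$ receives at most $q$ atoms. By (1), the vector $V_iz_i$ is within $C\varepsilon$ of their span. Lemma 1(a) and a union bound give

$$\tfrac14\le C\,(1+4sN/F)^q\,\varepsilon^{r-q}.$$

Since $q<r$, it follows that $N\ge cF\varepsilon^{1-r/q}$ for $\varepsilon\le\varepsilon_0$. ∎
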